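\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tstar}{\theta^{\star}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\abar}{\bar{a}}
\newcommand{\aund}{\underline{a}}
\newcommand{\rt}{\tilde{r}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{definition}{Definition}

\title{\textbf{A Short Proof of Non-Bayesian Social Learning\\ via a Quadratic Potential}}
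\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Members of a community rarely weigh each other's opinions in the same manner, and their habits change with time. Oukaci, Rodr\'iguez Farr\'es and Cerquides recently showed that a strongly connected community nevertheless learns the true state almost surely, provided that its aggregation rules have bounded logarithmic curvature and attention to neighbors does not fade too fast. We give a short, self-contained proof of their theorem. Its core is a quadratic function of the agents' odds which, up to a summable error, decreases both when agents pool their beliefs and when they observe their signals. This one inequality replaces both stages of the original argument: an induction on multi-step forecasts and an estimate for products of random matrices. The only limit theorem we use is the convergence of non-negative supermartingales. The same proof covers non-smooth and history-dependent rules, faster decay of attention, and many correlated signal structures. A two-agent example shows that arbitrary correlation cannot be allowed.
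\end{abstract}

\noindent
\textbf{Keywords:} Non-Bayesian social learning, aggregation function, quadratic potential, supermartingale.

\section{Introduction}

The evidence needed to settle a question is often scattered among many observers. One doctor sees the laboratory results and another sees the patient; one sensor measures temperature and another measures pressure. If the observers can only exchange opinions with a few contacts, it is not obvious that any of them will end up with the right answer.

A fully Bayesian observer would have to work out where each opinion she hears came from. Non-Bayesian social learning asks much less of her. In every period she pools the current beliefs of her neighbors by some rule, and she applies Bayes' rule only to her own new signal. The approach descends from the averaging model of DeGroot \cite{degroot}. Jadbabaie et al.\ \cite{jmst} added a stream of private signals, and Molavi, Tahbaz-Salehi and Jadbabaie \cite{mtj} treated nonlinear rules through their logarithmic curvature. Oukaci, Rodr\'iguez Farr\'es and Cerquides \cite[Theorem~1]{orc} then proved almost sure learning when each agent may use a different rule in each period.

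To our knowledge, the proof in \cite{orc} is the only one at this level of generality. It has two stages. The first shows, by induction on $k$, that each agent eventually forecasts her next $k$ signals correctly, and deduces that she discards the states she can tell apart from the truth. The second carries this conclusion across the network, by counting walks in products of random elasticity matrices. Together they take twelve lemmas and four propositions, and they draw on the Robbins--Siegmund theorem and on four lemmas from \cite{jmst,mtj}.

We show that neither stage is needed. In terms of the odds of a false state against the true one, a Bayesian update is multiplication by a random factor of mean one, and pooling is close to linear averaging. We exhibit a quadratic potential that is lowered by both operations. The resulting proof consists of three short lemmas and one proposition, all proved here.

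The article makes the following contributions.

\begin{itemize}
\item We give a short proof of the convergence theorem of \cite{orc}, under its original hypotheses (Theorem~\ref{thm:main}).
\item We observe that the proof applies to any rules lying between the harmonic and the arithmetic mean, to any non-summable attention sequence, and to correlated signals that satisfy a non-cancellation condition (Theorem~\ref{thm:general}).
\item We show that independence across agents cannot simply be deleted from Theorem~\ref{thm:main} (Section~\ref{subsec:example}). This answers a question from \cite[Section~6]{orc} in the negative.
\end{itemize}

Two lines of earlier work bear on our argument. The first is the convergence analysis of social learning. For the log-linear rule with fixed weights, log-odds obey a linear recursion and the law of large numbers suffices; see the account in \cite{kayaalp}. For linear pooling, the established route goes through multi-step forecasts \cite{mj,jmst,mtj}, and \cite{parasnis} follows it on random networks. We avoid forecasts, but we keep three preliminary ingredients from this literature. The comparison of a rule with two means (Lemma~\ref{lem:means}) and the centrality weights (Lemma~\ref{lem:weights}) come from Lemmas A.9, A.10 and A.1 of \cite{mtj}. The supermartingale of Lemma~\ref{lem:super} is the one used in \cite{orc}, which builds on \cite{mtj}; we bound its decrement in a form suited to our purpose.

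The second line concerns averaging without signals. Touri and Nedi\'c \cite{tn} showed that the variance of opinions, weighted by an absolute probability sequence in the sense of Kolmogorov, is a Lyapunov function, and they computed its decrement. They also proved that these weights stay away from zero for balanced chains, and our proof of Lemma~\ref{lem:weights} is a variant of their reasoning. Their function is pushed upward by signal noise. What we add is a modification of it that noise pushes downward, together with the observation that the nonlinear error is controlled by the decrement of the supermartingale.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} states the theorem and outlines the argument. Section~\ref{sec:applications} contains the extension and the example, and Sections~\ref{sec:discussion} and~\ref{sec:conclusion} close with limitations and a summary. The complete proof of Theorem~\ref{thm:main} is Appendix~\ref{app:one}, and Theorem~\ref{thm:general} is proved in Appendix~\ref{app:two}.

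\section{Model}\label{sec:model}

The model and the four hypotheses in this Section are those of \cite{orc}.

\subsection{Mathematical Setup}

The agents $\cN=\{1,\dots,n\}$ are the nodes of a directed graph $\cG=(\cN,\cE)$, and agent $i$ listens to $\cN_i=\{i\}\cup\{j:(i,j)\in\cE\}$. A finite set $\Theta$ of states contains the true state $\tstar$. At time $t\ge0$, agent $i$ holds a probability distribution $\mu_{it}$ on $\Theta$, and we write $\mu_t(\theta)=(\mu_{1t}(\theta),\dots,\mu_{nt}(\theta))$. Her signals take values in a finite set $\Omega_i$ and have law $\ell_i^\theta$ in state $\theta$.

Agent $i$ first pools beliefs by means of an \emph{aggregation function} $\psi_{i,t}:(0,\infty)^n\to(0,\infty)$, and then conditions on her new signal $\omega_{i,t+1}$:
\begin{equation}\label{eq:update}
\zeta_{it}(\theta)=\frac{\psi_{i,t}(\mu_t(\theta))}{\sum_{\theta'}\psi_{i,t}(\mu_t(\theta'))},
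\qquad
\mu_{i,t+1}(\theta)=\frac{\zeta_{it}(\theta)\,\ell_i^{\theta}(\omega_{i,t+1})}{\sum_{\theta'}\zeta_{it}(\theta')\,\ell_i^{\theta'}(\omega_{i,t+1})}.
\end{equation}
All probabilities and expectations are taken under $\tstar$. Products, squares and reciprocals of vectors are understood coordinatewise, and $\bone=(1,\dots,1)$.

\subsection{Definitions and Assumptions}

\subsubsection{Aggregation Functions and Network Weights}

\begin{definition}[Elasticities and weights]
For $\psi_{i,t}$ of class $C^2$, set
\[
e_{ij,t}=\frac{\partial\log\psi_{i,t}}{\partial\log x_j},
\qquad
H^{i,t}_{jk}=\frac{\partial^2\log\psi_{i,t}}{\partial\log x_j\,\partial\log x_k},
\qquad
a_{ij,t}=\frac{\partial\psi_{i,t}}{\partial x_j}(\bone).
\]
The numbers $a_{ij,t}$ are the \emph{trust weights}, and they form a matrix $A_t$.\footnote{Our $a_{ij,t}$ is written $a_{ij,t+1}$ in \cite{orc}.}
\end{definition}

\begin{hypothesis}\label{hyp:H1}
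Each $\psi_{i,t}$ is deterministic, of class $C^2$, and has the following properties.
\begin{enumerate}[label=(\roman*)]
\item \emph{Monotonicity:} $\partial_{x_j}\psi_{i,t}>0$ for $j\in\cN_i$, and $\partial_{x_j}\psi_{i,t}\equiv0$ for $j\notin\cN_i$.
\item \emph{Homogeneity:} $\psi_{i,t}(sx)=s\,\psi_{i,t}(x)$ for all $s>0$ and all $x$.
\item \emph{Normalization:} $\psi_{i,t}(\bone)=1$.
\item \emph{Bounded curvature:} $|H^{i,t}_{jk}(x)|\le e_{ij,t}(x)\,e_{ik,t}(x)$ for all $j\ne k$ and all $x$.
\end{enumerate}
\end{hypothesis}

By (i)--(iii) and Euler's identity, $A_t$ is row-stochastic.

\begin{hypothesis}\label{hyp:H2}
The graph $\cG$ is strongly connected. For some constants $0<\aund\le\abar<1$ and some sequence $\lambda_t\in(0,1)$ with $t\lambda_t\to\infty$, we have, for all $i$ and $t$,
\[
a_{ij,t}\ge\aund\,\lambda_t\quad(j\in\cN_i\setminus\{i\}),
\qquad
\sum_{k\ne i}a_{ik,t}\le\abar\,\lambda_t .
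\]
\end{hypothesis}

The sequence $\lambda_t$ measures the attention paid to neighbors. The condition $t\lambda_t\to\infty$ will be used only through its consequence $\sum_t\lambda_t=\infty$.

\subsubsection{Private Information}

\begin{hypothesis}\label{hyp:H3}
All likelihoods are positive, so that $c_\ell:=\min_{i,\theta,\omega}\ell_i^\theta(\omega)>0$. For each $\theta\ne\tstar$, some agent $i$ has $\ell_i^\theta\ne\ell_i^{\tstar}$. The signal profiles $(\omega_{1t},\dots,\omega_{nt})$ are i.i.d.\ in $t$, and the signals within a profile are independent.
\end{hypothesis}

\begin{definition}[Likelihood ratios]
For $\theta\ne\tstar$, set
\[
L_{it}(\theta)=\frac{\ell_i^\theta(\omega_{it})}{\ell_i^{\tstar}(\omega_{it})},
\qquad
\sigma_i^2(\theta)=\Var L_{it}(\theta).
\]
\end{definition}

The ratio $L_{it}(\theta)$ has mean $\sum_\omega\ell_i^\theta(\omega)=1$ and is at most $1/c_\ell$. Its variance is positive exactly when $\ell_i^\theta\ne\ell_i^{\tstar}$, in which case we call agent $i$ \emph{informed} about $\theta$.

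\subsubsection{Initial Beliefs}

\begin{hypothesis}\label{hyp:H4}
Every prior $\mu_{i0}$ is deterministic and gives positive mass to every state.
\end{hypothesis}

It follows from \eqref{eq:update} that all beliefs remain positive.

\section{Convergence and the Quadratic Potential}\label{sec:main}

In this Section we state the theorem and describe why it holds.

\begin{theorem}[{\cite[Theorem~1]{orc}}]\label{thm:main}
If Hypotheses \ref{hyp:H1} to \ref{hyp:H4} hold, then $\mu_{it}(\tstar)\to1$ almost surely for every $i\in\cN$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

The proof is written in terms of the following quantities.

\begin{definition}[Odds]
For $\theta\ne\tstar$, the odds of agent $i$ before and after pooling are
\[
r_{it}(\theta)=\frac{\mu_{it}(\theta)}{\mu_{it}(\tstar)},
\qquad
\rt_{it}(\theta)=\frac{\zeta_{it}(\theta)}{\zeta_{it}(\tstar)}=\frac{\psi_{i,t}(\mu_t(\theta))}{\psi_{i,t}(\mu_t(\tstar))}.
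\]
We write $r_t(\theta)$ and $\rt_t(\theta)$ for the corresponding vectors.
\end{definition}

In these variables the normalizing constants of \eqref{eq:update} cancel, and Bayes' rule reads
\begin{equation}\label{eq:bayes}
r_{i,t+1}(\theta)=L_{i,t+1}(\theta)\,\rt_{it}(\theta).
\end{equation}

\begin{definition}[Local average and disagreement]
The mean and the variance of $z\in\R^n$ under the weights of agent $i$ at time $t$ are
\begin{equation}\label{eq:local}
\av{z}_{it}=\sum_j a_{ij,t}z_j,
\qquad
D_{it}(z)=\av{z^2}_{it}-\av{z}_{it}^2=\frac12\sum_{j,k}a_{ij,t}\,a_{ik,t}\,(z_j-z_k)^2 .
\end{equation}
\end{definition}

Here is the idea. Take weights $v_{it}$, bounded away from zero, such that linear averaging by $A_t$ conserves $\sum_i v_{it}z_i$. For large constants $K$ and $M$, evaluate at the odds the potential
\begin{equation}\label{eq:potential}
F_t(z)=\sum_i v_{it}z_i^2-K\Bigl(M-\sum_i v_{it}z_i\Bigr)^2 .
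\end{equation}
Linear averaging lowers the first term by the weighted disagreement and leaves the second unchanged. A signal that adds centered noise of variance $s^2$ to $z_i$ changes the expected potential by $(v_{it}-Kv_{it}^2)s^2$, which is also negative. As long as the odds stay bounded, the potential can only fall by a finite amount. Hence informed agents must have small odds, and neighbors must nearly agree.

Actual pooling is not linear in the odds. However, $F_t$ is increasing on $[0,M]^n$, so we only need to bound the pooled odds from above, and such a bound follows from Hypothesis~\ref{hyp:H1}.

\section{Applications and Examples}\label{sec:applications}

\subsection{General rules and correlated signals}

The only property of the aggregation functions that the proof needs is that they lie between the weighted harmonic and arithmetic means:
\begin{equation}\label{eq:means}
\frac{1}{\av{1/x}_{it}}\;\le\;\psi_{i,t}(x)\;\le\;\av{x}_{it}
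\qquad\text{for all }x\in(0,\infty)^n .
\end{equation}
Likewise, independence across agents enters only through one variance. This gives the following extension.

\begin{theorem}\label{thm:general}
Let $(A_t)$ be deterministic row-stochastic matrices. Theorem~\ref{thm:main} remains true after all of the following changes.
\begin{enumerate}[label=(\roman*)]
\item Hypothesis~\ref{hyp:H1} is replaced by \eqref{eq:means}, and $\psi_{i,t}$ may depend on the signals received up to time $t$.
\item In Hypothesis~\ref{hyp:H2}, the condition $t\lambda_t\to\infty$ is replaced by $\sum_t\lambda_t=\infty$.
\item In Hypothesis~\ref{hyp:H3}, independence within a profile is replaced by \emph{non-cancellation}: for each $\theta\ne\tstar$, no convex combination of the ratios $L_{i1}(\theta)$ of the agents informed about $\theta$ is almost surely constant.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:two}.
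\end{proof}

For instance, an agent may use the power mean $(\sum_j a_{ij,t}x_j^\rho)^{1/\rho}$ and choose $\rho\in[-1,1]$ in each period according to what she has seen, with $\rho=0$ standing for the geometric mean. Non-cancellation holds whenever every signal profile has positive probability. Indeed, one can then change the value of a convex combination by changing the signal of a single informed agent.

\subsection{An illustrative example: two analysts with opposite evidence}\label{subsec:example}

Two analysts want to know whether a market is falling, flat or rising. Thus $\Theta=\{-1,0,1\}$, and we let $\tstar=0$. Each has a uniform prior and receives signals $\omega\in\{-1,1\}$ with likelihood
\[
\ell_i^\theta(\omega)=\frac12+\frac{\theta\omega}{4}.
\]
Both pool by $\psi_{i,t}(x)=(x_1+x_2)/2$. Hypothesis~\ref{hyp:H1} holds with equality in (iv), and Hypothesis~\ref{hyp:H2} holds with $\aund=\abar=2/3$ and $\lambda_t=3/4$. Suppose that in the true state the $\omega_{1t}$ are i.i.d.\ fair signs and $\omega_{2t}=-\omega_{1t}$. Both marginals are correct, so every assumption of Theorem~\ref{thm:main} holds except independence across agents.

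If both interim beliefs $\zeta_{it}$ are uniform, as they are at $t=0$, then \eqref{eq:update} gives
\[
\mu_{i,t+1}(\theta)=\frac13\Bigl(1+\frac{\theta\,\omega_{i,t+1}}{2}\Bigr).
\]
The signals are opposite, so the average of these two beliefs is again uniform. By induction, $\mu_{it}(\tstar)=1/3$ for all $i$ and $t$. Either analyst would learn the truth alone, but together they never do.\footnote{The interim beliefs in this example follow the arithmetic diffusion rule of \cite{kayaalp}. Some additional condition is therefore also needed in the convergence statement quoted as Theorem~1 in the arXiv version of that paper, whose setting allows dependent signals.}

\section{Discussion and Future Work}\label{sec:discussion}

\paragraph{Correlated observations.} Non-cancellation is sufficient for learning, and the example shows that it cannot be omitted. We do not claim that it is necessary, and we leave open the characterization of the joint laws under which agents learn.

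\paragraph{Adaptive trust.} Theorem~\ref{thm:general} lets the shape of a rule react to the past, but not its weights. The reason is that $v_t$ is built from the future matrices $A_t,A_{t+1},\dots$, and would not be known at time $t$ if these depended on the signals.

\paragraph{Convergence rates.} Our argument gives no exponential rate. The rate bounds of \cite{orc} are separate results, which use Theorem~\ref{thm:main} as an input.

\section{Conclusion}\label{sec:conclusion}

Learning under heterogeneous and time-varying rules follows from two estimates. The weighted odds against the truth form a supermartingale, so they converge. A quadratic potential then shows that the limit is zero, because otherwise signal noise or disagreement between neighbors would lower the potential without bound.

\appendix

\section{Appendix}\label{app:one}

This Appendix contains the whole proof of Theorem~\ref{thm:main}. Let $\cF_t$ be the $\sigma$-algebra generated by the signals up to time $t$, and write $\E_t=\E[\,\cdot\mid\cF_t]$. Each $\cF_t$ is finite, so every $\cF_t$-measurable variable is integrable. The main step is the following.

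\begin{proposition}[Summable noise and disagreement]\label{prop:key}
For every $\theta\ne\tstar$, almost surely,
\[
\sum_{t\ge0}G_t<\infty,
\qquad\text{where}\qquad
G_t:=\sum_{i}\Bigl(\sigma_i^2(\theta)\,\rt_{it}(\theta)^2+D_{it}\bigl(r_t(\theta)\bigr)\Bigr).
\]
\end{proposition}

We begin with the three preliminary lemmas.

\begin{lemma}[Comparison with means]\label{lem:means}
Hypothesis~\ref{hyp:H1} implies \eqref{eq:means}.
\end{lemma}

\begin{proof}
Drop the indices $i,t$ and put $q_{jk}=x_jx_k\,\partial_{x_j}\partial_{x_k}\psi(x)$. For $j\ne k$ we have $q_{jk}=\psi\cdot(H_{jk}+e_je_k)\ge0$ by (iv). Since $\partial_{x_j}\psi$ is homogeneous of degree zero, Euler's identity gives $\sum_kq_{jk}=0$. Hence
\[
\sum_{j,k}q_{jk}u_ju_k=-\frac12\sum_{j\ne k}q_{jk}(u_j-u_k)^2\le0
\qquad\text{for all }u\in\R^n .
\]
So $\psi$ is concave and lies below its tangent plane at $\bone$, that is, $\psi(x)\le\av{x}$.

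The function $\phi(x)=1/\psi(1/x)$ has elasticities $e_j(1/x)$ and cross-derivatives $-H_{jk}(1/x)$. It therefore satisfies Hypothesis~\ref{hyp:H1} with the same weights. The first part gives $1/\psi(x)=\phi(1/x)\le\av{1/x}$.
\end{proof}

\begin{lemma}[Centrality weights]\label{lem:weights}
There are a constant $c>0$ and deterministic probability vectors $v_0,v_1,\dots$ with all entries at least $c$, such that
\begin{equation}\label{eq:conserve}
\sum_i v_{i,t+1}\av{z}_{it}=\sum_i v_{it}z_i
\qquad\text{for all }z\in\R^n,\ t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma=\min\{\aund,\,1-\abar,\,1/n\}$ and write $A_t=(1-\lambda_t)I+\lambda_tB_t$. By Hypothesis~\ref{hyp:H2}, $B_t$ is row-stochastic and $(B_t)_{ij}\ge\gamma$ for all $j\in\cN_i$, including $j=i$. Let $\cV$ be the set of probability row vectors $v$ such that
\[
v(S):=\sum_{i\in S}v_i\ \ge\ \gamma^{\,n-|S|}
\qquad\text{for every non-empty }S\subseteq\cN .
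\]
This set is compact and convex, and it contains the uniform vector $u$.

If $S$ is non-empty and $S\ne\cN$, strong connectivity gives an agent $j\notin S$ with a neighbor in $S$. Each row of $B_t$ indexed by $S\cup\{j\}$ then puts mass at least $\gamma$ on $S$. For $v\in\cV$ this yields
\[
(vB_t)(S)\ \ge\ \gamma\,v(S\cup\{j\})\ \ge\ \gamma^{\,n-|S|}.
\]
Thus $vB_t\in\cV$, and $vA_t\in\cV$ by convexity.

In particular $uA_TA_{T-1}\cdots A_t\in\cV$ for all $T\ge t$. By a diagonal argument, along some sequence $T\to\infty$ these vectors converge, for every $t$, to a limit $v_t\in\cV$. The limits satisfy $v_{t+1}A_t=v_t$, which is \eqref{eq:conserve}, and their entries are at least $c:=\gamma^{n-1}$.
\end{proof}

Write $p_t=\mu_t(\tstar)$. Applying the upper bound of \eqref{eq:means} to the numerator of $\rt_{it}(\theta)$ and the lower bound to its denominator, we obtain
\begin{equation}\label{eq:pool}
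\rt_{it}(\theta)\le\av{\mu_t(\theta)}_{it}\,\av{1/p_t}_{it}.
\end{equation}
This is all that we shall use about the aggregation functions. We measure the error it introduces by
\begin{equation}\label{eq:eta}
\eta_{it}:=\av{p_t}_{it}\av{1/p_t}_{it}-1
=\frac12\sum_{j,k}a_{ij,t}\,a_{ik,t}\,\frac{(p_{jt}-p_{kt})^2}{p_{jt}\,p_{kt}}
\ \ge\ D_{it}(p_t)\ \ge\ 0 .
\end{equation}

\begin{lemma}[Odds against the truth]\label{lem:super}
The process $Y_t:=\sum_i v_{it}\,(1/p_{it}-1)$ converges almost surely to a finite limit, and
\[
\E\sum_{t\ge0}\sum_i v_{i,t+1}\,\eta_{it}\le Y_0 .
\]
\end{lemma}

\begin{proof}
We have $1/p_{it}-1=\sum_{\theta\ne\tstar}r_{it}(\theta)$, and likelihood ratios have mean one. So \eqref{eq:bayes} and \eqref{eq:pool} give
\[
\E_t\Bigl[\frac1{p_{i,t+1}}-1\Bigr]
=\sum_{\theta\ne\tstar}\rt_{it}(\theta)
\le\bigl(1-\av{p_t}_{it}\bigr)\av{1/p_t}_{it}
=\av{1/p_t}_{it}-1-\eta_{it}.
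\]
Multiply by $v_{i,t+1}$, sum over $i$ and use \eqref{eq:conserve} to get $\E_t[Y_{t+1}]\le Y_t-\sum_iv_{i,t+1}\eta_{it}$. Hence $Y_t$ is a non-negative supermartingale, and it converges almost surely to a finite limit. Taking expectations and summing over $t$ gives the bound.
\end{proof}

We now turn to the potential.

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Fix $\theta$ and omit it from the notation. Fix an integer $M\ge\max_i1/p_{i0}$ and define the stopping time
\[
\tau=\inf\{t:\ \max_i1/p_{it}>M\}.
\]
Since $1/p_{it}\le1+Y_t/c$ and $Y_t$ converges, almost surely $\tau=\infty$ for some $M$. It therefore suffices to prove that $\E\sum_{t<\tau}G_t<\infty$ for each $M$.

Define $F_t$ by \eqref{eq:potential} with $K=2/c$. Fix $t$, work on the event $\{t<\tau\}$, and abbreviate
\[
w_i=v_{i,t+1},\qquad D_i=D_{it}(r_t),\qquad \eta_i=\eta_{it}.
\]
On this event $r_t$ and $A_tr_t$ lie in $[0,M]^n$, and so does $\rt_t$ by \eqref{eq:pool}. We follow the potential along $r_t\to A_tr_t\to\rt_t\to r_{t+1}$.

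\medskip
\noindent$\bullet$\ \textbf{Linear averaging.} The $i$-th coordinate of $A_tr_t$ is $\av{r_t}_{it}$, and its square is $\av{r_t^2}_{it}-D_i$. Applying \eqref{eq:conserve} to $r_t$ and to $r_t^2$, we get
\begin{equation}\label{eq:step1}
F_{t+1}(A_tr_t)=F_t(r_t)-\sum_iw_iD_i .
\end{equation}

\noindent$\bullet$\ \textbf{Nonlinear error.} Since $\mu_t(\theta)=r_tp_t$, the Cauchy--Schwarz inequality for covariances and \eqref{eq:eta} give
\[
\av{\mu_t(\theta)}_{it}\le\av{r_t}_{it}\av{p_t}_{it}+\sqrt{D_i\eta_i}.
\]
Insert this in \eqref{eq:pool}. Both $\av{r_t}_{it}$ and $\av{1/p_t}_{it}$ are at most $M$, so
\[
\rt_{it}\ \le\ \av{r_t}_{it}(1+\eta_i)+M\sqrt{D_i\eta_i}
\ \le\ \av{r_t}_{it}+M\bigl(\eta_i+\sqrt{D_i\eta_i}\bigr).
\]
On $[0,M]^n$, the partial derivative $\partial_{z_i}F_{t+1}(z)=2w_iz_i+2Kw_i\bigl(M-\sum_jw_jz_j\bigr)$ lies between $0$ and $2(1+K)Mw_i$. With $C=2(1+K)M^2\ge2$, the mean value theorem yields
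\begin{equation}\label{eq:step2}
F_{t+1}(\rt_t)-F_{t+1}(A_tr_t)
\le\sum_iw_i\,C\bigl(\eta_i+\sqrt{D_i\eta_i}\bigr)
\le\sum_iw_i\Bigl(\frac{D_i}{2}+C^2\eta_i\Bigr).
\end{equation}
The last step uses $C\sqrt{D_i\eta_i}\le(D_i+C^2\eta_i)/2$ and $C\le C^2/2$.

\medskip
\noindent$\bullet$\ \textbf{Signals.} By \eqref{eq:bayes}, conditionally on $\cF_t$ the variables $r_{i,t+1}$ are independent, with means $\rt_{it}$ and variances $\sigma_i^2\rt_{it}^{\,2}$. So $\sum_iw_ir_{i,t+1}$ has conditional variance $\sum_iw_i^2\sigma_i^2\rt_{it}^{\,2}$. As $Kw_i\ge2$,
\begin{equation}\label{eq:step3}
\E_t\bigl[F_{t+1}(r_{t+1})\bigr]-F_{t+1}(\rt_t)
=\sum_i(w_i-Kw_i^2)\,\sigma_i^2\rt_{it}^{\,2}
\le-\sum_iw_i\,\sigma_i^2\rt_{it}^{\,2}.
\end{equation}

Now add \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3}, and use $w_i\ge c$. The stopped process $Z_t=F_{t\wedge\tau}(r_{t\wedge\tau})$ satisfies
\[
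\E_t[Z_{t+1}]\le Z_t-\frac c2\,G_t\,1_{\{t<\tau\}}+C^2\sum_iv_{i,t+1}\eta_{it},
\]
the inequality being trivial on $\{t\ge\tau\}$. By \eqref{eq:bayes}, $r_{t\wedge\tau}$ always lies in $[0,M/c_\ell]^n$, so $|Z_t|\le C'$ for a deterministic constant $C'$ that does not depend on $t$. Taking expectations, summing over $t$ and using Lemma~\ref{lem:super}, we conclude that
\[
\frac c2\;\E\sum_{t<\tau}G_t\ \le\ 2C'+C^2Y_0\ <\ \infty. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a sample path on which $Y_t$ converges and the conclusion of Proposition~\ref{prop:key} holds for every $\theta\ne\tstar$. Let $\mathcal{S}$ be the vector space of real sequences $(z_t)$ with $\sum_t\lambda_tz_t^2<\infty$.

Fix $\theta\ne\tstar$ and an agent $i$ informed about $\theta$. Since $\sigma_i^2(\theta)>0$ and $r_{i,t+1}(\theta)\le\rt_{it}(\theta)/c_\ell$, Proposition~\ref{prop:key} shows that $(r_{it}(\theta))_t$ is square-summable, hence belongs to $\mathcal{S}$. For every edge $(j,k)\in\cE$ with $j\ne k$, \eqref{eq:local} and Hypothesis~\ref{hyp:H2} give
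\[
D_{jt}(z)\ \ge\ a_{jj,t}\,a_{jk,t}\,(z_j-z_k)^2\ \ge\ (1-\abar)\,\aund\,\lambda_t\,(z_j-z_k)^2 .
\]
So Proposition~\ref{prop:key} also shows that $(r_{jt}(\theta)-r_{kt}(\theta))_t\in\mathcal{S}$. As $\cG$ is strongly connected, $(r_{jt}(\theta))_t\in\mathcal{S}$ for every agent $j$.

Since $0\le Y_t\le\sum_j\sum_{\theta\ne\tstar}r_{jt}(\theta)$, it follows that $\sum_t\lambda_tY_t^2<\infty$. But $Y_t$ converges and $\sum_t\lambda_t=\infty$, so $Y_t\to0$. Finally, for every agent $j$,
\[
0\le\frac1{\mu_{jt}(\tstar)}-1\le\frac{Y_t}{c}\longrightarrow0. \qedhere
\]
\end{proof}

\section{Appendix}\label{app:two}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Appendix~\ref{app:one} uses Hypothesis~\ref{hyp:H1} only to know that $A_t$ is deterministic and row-stochastic, that \eqref{eq:means} holds, and that $\mu_t$ and $\rt_t$ are $\cF_t$-measurable. All of this is true under (i). The condition $t\lambda_t\to\infty$ is used only to obtain $\sum_t\lambda_t=\infty$, which is (ii). Independence across agents is used only in \eqref{eq:step3}, so it remains to recover that bound from (iii).

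Fix $\theta\ne\tstar$ and let $J$ be the non-empty set of agents informed about $\theta$. By (iii), the continuous function
\[
u\longmapsto\frac{\Var\bigl(\sum_{i\in J}u_iL_{i1}\bigr)}{\sum_{i\in J}u_i^2\sigma_i^2}
\]
is positive on the probability simplex over $J$, so it has a minimum $\kappa>0$ there. For $i\notin J$ we have $L_{i1}\equiv1$ and $\sigma_i=0$. By homogeneity,
\[
\Var\Bigl(\sum_iu_iL_{i1}\Bigr)\ge\kappa\sum_iu_i^2\sigma_i^2
\qquad\text{for all }u\in[0,\infty)^n .
\]
Take $K=2/(\kappa c)$ in the proof of Proposition~\ref{prop:key}; relations \eqref{eq:step1} and \eqref{eq:step2} hold for any $K>0$. The last inequality, applied conditionally on $\cF_t$ with $u_i=w_i\rt_{it}$, gives
\[
\E_t\bigl[F_{t+1}(r_{t+1})\bigr]-F_{t+1}(\rt_t)
\le\sum_i(w_i-K\kappa w_i^2)\,\sigma_i^2\rt_{it}^{\,2}
\le-\sum_iw_i\,\sigma_i^2\rt_{it}^{\,2}.
\]
This is the bound in \eqref{eq:step3}, and the rest of the proof is unchanged.
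\end{proof}

\end{document}
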